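# Exponential Component Threshold for Multi-Scale Clustering by Slowly Annealed Equal-Weight EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed Expectation-Maximisation cools $K$ equal-weight Gaussian components from a collapsed state, and its phase transitions are used to read off a hierarchy of clusters. We study how large $K$ must be for the outcome to be independent of $K$. For bounded data made of $q$ sub-Gaussian clusters of weight at least $w$, any $K\ge\exp(Cq\log(2q)/w)$ recovers every sufficiently separated level of the hierarchy, whatever the dimension and the ratios between scales. We then solve the cascade for strongly separated binary hierarchies on the line, under slow cooling with small perturbations that keep the centres apart. At an unbalanced split reached by enough centres, they cross one at a time. A branch holding a small share $\alpha$ of the data receives an explicit fraction of them, asymptotic to $2\alpha e^{-1/2-1/(2\alpha)}$. Consequently, for each $q\ge100$ there are $q$ clusters of equal weight that this procedure fails to resolve for every $K\le(q/3)e^{q/4}$.

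## I. Introduction

Statistical physics turns clustering into the minimisation of a free energy, with the variance of a Gaussian mixture as the temperature [1,2]. Deterministic annealing follows a minimum while the temperature is lowered, usually with the Expectation-Maximisation (EM) algorithm [3]. Bonnaire, Decelle and Aghanim [4] proposed to use the whole cascade of transitions as a description of the data. On the basis of linear stability and experiments, they argued that this description is nested across scales and depends neither on the number $K$ of components nor on the dimension.

Linear stability tells when a group of coincident centres splits [1]. Local analyses describe the branches born there, which can be subcritical [5,6]. Neither tells how many centres end on each side, although that number decides whether later splits are possible. Dependence on these multiplicities was noticed early and motivated the mass-constrained variant of annealing [2]. To our knowledge it has not been quantified.

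More is known at fixed temperature. With as many components as clusters, EM has bad local optima [7], whose structure is described in [8]. With free weights and centres drawn from the data, $O(q\log q)$ components let gradient EM learn $q$ balanced, well-separated Gaussians [9]. Such random starts can require a separation close to the square root of the dimension [10]. On the line, population EM with free weights converges globally [11]. These results use the true variance and do not concern the cascade.

We prove that independence of $K$ does hold, above a threshold that is exponential in the worst case. Theorem 1 recovers all sufficiently separated levels of a sub-Gaussian mixture in a single run, with conditions that do not involve the dimension. Theorem 2 computes the number of centres sent to each branch of a strongly separated hierarchy on the line, for slow cooling and unbalanced splits reached by enough centres. In that regime, 100 equal clusters can defeat $10^{12}$ components. The mechanism resembles the one-by-one switching of bistable units under a mean constraint [12,13].

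Section II defines the procedure and Section III proves recovery. Section IV solves a single split. Section V assembles the splits into a cascade and derives the lower bounds.

## II. Gaussian mixtures and annealed Expectation-Maximisation

Let $X$ have law $P$ on $\mathbb R^D$, for instance the empirical law of a dataset. For centres $\mu=(\mu_1,\dots,\mu_K)$ and temperature $T=\sigma^2$, put

$$f(x)=\frac1K\sum_k e^{-|x-\mu_k|^2/2T},\qquad h=-\log f,\qquad \omega_y(x)=\frac{e^{-|x-y|^2/2T}}{f(x)}.$$

The free energy is $F_T(\mu)=\mathbb E\,h(X)$. The responsibilities are $p_k=\omega_{\mu_k}/K$, with $N_k=\mathbb E\,p_k(X)$. We write $I$ for an index drawn with probabilities $p_k(X)$.

Let $M(y)$ be the mean of the tilted law $P_y\propto\omega_yP$, so that $\nabla M(y)=\mathrm{Cov}(P_y)/T$. One EM iteration $\Phi$ replaces every $\mu_k$ by $M(\mu_k)$. The observable $\Gamma_k$ of [4] is the top eigenvalue of $\mathrm{Cov}(P_{\mu_k})$.

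The Gibbs principle gives

$$h(x)=\min_\pi\Big\{\sum_k\pi_k\frac{|x-\mu_k|^2}{2T}+\sum_k\pi_k\log(K\pi_k)\Big\},\tag{1}$$

over probability vectors, with minimiser $\pi_k=p_k(x)$. The second sum is non-negative. Hence $\sum_kp_k(x)|x-\mu_k|^2\le2Th(x)$, and $\sqrt{2Th}$ is 1-Lipschitz by Minkowski's inequality.

The Hessian is

$$T\,\nabla^2F[v,v]=\sum_kN_k|v_k|^2-\frac1T\,\mathbb E\,\mathrm{Var}\big((X-\mu_I)\cdot v_I\,\big|\,X\big).\tag{2}$$

A fixed point of $\Phi$ is *stable* if this form is non-negative. At a fixed point, $\nabla\Phi=\mathrm{Id}-T\,\mathrm{diag}(N_k)^{-1}\nabla^2F$ is self-adjoint and non-negative for the inner product weighted by $N_k$. Stability means that its eigenvalues are at most 1.

Annealing starts with all centres at $\mathbb EX$, at a temperature $T_0$ no smaller than the top eigenvalue of $\mathrm{Cov}(X)$. The temperatures decrease to zero with $T_{j+1}\ge T_j/2$. On reaching $T_j$, each centre receives a kick $\eta_j\sqrt{T_j}\,\zeta^j_k$, where $|\zeta^j_k|\le1$, $\eta_j>0$ and $\sum_j\eta_j^2\le1$. Without kicks, coincident centres would never part.

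An *annealing path* then moves to any stable fixed point $\mu^j$ whose free energy is at most that of the kicked state. *Annealed EM* draws the vectors $\zeta^j$ independently from laws with densities and iterates $\Phi$ to convergence.

**Lemma 1.** *If $P$ has bounded support, every EM orbit converges, and annealed EM is almost surely an annealing path.*

The proof is in the Appendix.

## III. Recovery of all scales with many components

Suppose $X=c_A+Z$, where $A=a$ with probability $w_a\ge w$ for $a=1,\dots,q$. Write $\mathbb E_a$ for expectation given $A=a$, and assume

$$\mathbb E_a\,e^{u\cdot Z}\le e^{\tau^2|u|^2/2}\quad\text{for all }u.$$

This covers Gaussian clusters. It also covers any finite dataset, with $\tau$ at most the largest cluster radius.

An $(r,\Delta)$-*level* is a partition of the clusters into groups such that means in one group are at most $r$ apart and means in different groups are at least $\Delta$ apart. Let $\bar c_G$ be the centre of mass of group $G$.

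**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L=Cq\log(2q)/w$ and $K\ge e^L$. Consider any annealing path, any $(r,\Delta)$-level, and any $j$ with*

$$\max(100r^2,\sqrt L\,\tau^2)\le T_j\le\Delta^2/L.$$

*Then the centres $\mu^j$ occupy exactly one point $y_G$ per group, and $|y_G-\bar c_G|\le\sqrt{T_j}\,e^{-\Delta^2/100T_j}$. The probability that $\mu_I$ is not the point of the group of $A$ is at most $e^{-\Delta^2/32T_j}$. For bounded data this holds almost surely for annealed EM.*

The proof is a bootstrap. While $h$ is bounded at the means, no centre has a large responsibility, so stability constrains every centre. That constraint limits the growth of the free energy, which keeps $h$ bounded.

Put $B=C_0q\log(2q)$, $H=B/w$ and $L=C_1H$, with large absolute constants $C_0,C_1$. We only consider temperatures with $s:=\tau^2/T\le L^{-1/2}$. When the temperature is fixed we rescale it to $T=1$.

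Write $h_a=h(c_a)$. Then

$$h(c_a+z)=h_a+\tfrac12|z|^2-g(z),\qquad g(z)=\log\sum_kp_k(c_a)e^{z\cdot(\mu_k-c_a)}.$$

Since $\sum_kp_k(c_a)e^{|\mu_k-c_a|^2/2}=e^{h_a}$, Jensen's inequality gives

$$\mathbb E_a\,g(Z)\le\log\sum_kp_k(c_a)e^{s|\mu_k-c_a|^2/2}\le sh_a.$$

Therefore the reduced free energy satisfies

$$\tilde F:=F_T-\frac{\mathbb E|Z|^2}{2T}\ \ge\ \frac12\sum_aw_ah_a.\tag{3}$$

Let $\mathbb E_{a,y}$ denote expectation in cluster $a$ tilted by $\omega_y$.

**Lemma 2.** *If $h_a\le H$, $d=|y-c_a|$ and $|v|=1$, then*

$$e^{-d^2/2}\le\mathbb E_a\omega_y\le\mathbb E_{a,y}\omega_y\le e^{2h_a-d^2/4},\tag{4}$$

$$\mathbb E_{a,y}(Z\cdot v)^2\le10^{-4}(1+d^2/H).\tag{5}$$

*Proof.* Let $u=y-\sum_kp_k(c_a)\mu_k$, so that $|u|^2\le2d^2+4h_a$. By convexity of $g$,

$$\omega_y(c_a+z)=e^{h_a-d^2/2}e^{z\cdot(y-c_a)-g(z)}\le e^{h_a-d^2/2}e^{z\cdot u}.$$

Jensen's inequality gives $\mathbb E_a\omega_y\ge e^{(1-s)h_a-d^2/2}$. Thus

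$$\mathbb E_a\omega_y\le\mathbb E_{a,y}\omega_y=\frac{\mathbb E_a\omega_y^2}{\mathbb E_a\omega_y}\le e^{(1+s)h_a-d^2/2+2s|u|^2},$$

which proves Eq. (4) since $s\le1/16$.

The tilted law has density at most $e^{sh_a+z\cdot u}$, so its relative entropy $\mathcal E$ is at most $sh_a+\mathbb E_{a,y}Z\cdot u$. We now use the entropy inequality $\mathbb E_{a,y}\psi\le\mathcal E+\log\mathbb E_ae^\psi$ twice. With $\psi=2Z\cdot u$ it yields $\mathcal E\le2sh_a+2s|u|^2\le10sh_a+4sd^2$. With $\psi=(Z\cdot v)^2/4s$, for which $\mathbb E_ae^\psi\le\sqrt2$, it yields

$$\mathbb E_{a,y}(Z\cdot v)^2\le2s+40s^2h_a+16s^2d^2.$$

Eq. (5) follows from $s^2\le1/(C_1H)$. ∎

**Lemma 3.** *Let $\mu$ be stable with all $h_a\le H$. Let $R=|y-\mu_k|\ge1$, and let $S$ be a set of clusters whose means are within $R/2$ of $y$. Then $\Pr(A\in S\mid I=k)\le64/R^2$.*

*Proof.* Move only centre $k$, in the direction $v=(y-\mu_k)/R$. Eq. (2) gives

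$$\mathbb E\big[(1-p_k(X))((X-\mu_k)\cdot v)^2\,\big|\,I=k\big]\le1.$$

For $a\in S$ we have $(c_a-\mu_k)\cdot v\ge R/2$ and $|c_a-\mu_k|\le3R/2$. Condition further on $A=a$. By Lemma 2 and Markov's inequality, each of the events $p_k(X)>1/2$ and $|Z\cdot v|>R/4$ has probability at most $1/4$, because $K\ge8e^{2H}$. Outside them the integrand is at least $R^2/32$. ∎

**Lemma 4.** *Along an annealing path, $\sum_aw_ah_a\le B$ whenever $T_j\ge\sqrt L\tau^2$. In particular all $h_a\le H$.*

*Proof.* By Eq. (3) it suffices to prove $\tilde F_j\le B/2$, which we do by induction. The covariance of $c_A$ has rank below $q$ and eigenvalues at most $T_0$, so $\tilde F_0\le q/2$.

Insert the responsibilities of $\mu^j$ into Eq. (1) for the kicked state at temperature $T_{j+1}$. The term linear in the kick vanishes because $\mu^j$ is a fixed point. Hence

$$\tilde F_{j+1}\le\tilde F_j+\frac{\eta_{j+1}^2}2+\frac12\Big(\frac1{T_{j+1}}-\frac1{T_j}\Big)\big(\mathbb E|X-\mu_I|^2-\mathbb E|Z|^2\big).$$

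Let $\hat c_k$ be a mean nearest to $\mu_k$, and put $W=|c_A-\hat c_I|\le2|c_A-\mu_I|$. Since $\mu_k=\mathbb E[X\mid I=k]$,

$$\mathbb E|X-\mu_I|^2\le\mathbb E|X-\hat c_I|^2\le\mathbb E|Z|^2+2\,\mathbb EW^2+q\tau^2.$$

The last step holds because the cross term involves only the projection of $Z$ on the span of the differences of means. Summing over the steps,

$$\tilde F_{j+1}\le q+\frac12+\sum_{i\le j}\Big(\frac{T_i}{T_{i+1}}-1\Big)\frac{\mathbb EW_i^2}{T_i}.\tag{6}$$

We split $W$ by scale. For $\ell=2^n$, $n\in\mathbb Z$, choose nested maximal $\ell/100$-separated sets of means, $\mathcal N_n\supseteq\mathcal N_{n+1}$. Group the clusters into cells by their nearest point of $\mathcal N_n$. Call a cell *active* if one of its means is at a distance in $[\ell,2\ell)$ from some other mean.

The net point of an active cell has another net point within $2.02\ell$. Points of $\mathcal N_{n+9}$ are $5.12\ell$ apart, so for them these neighbours are distinct and lie outside $\mathcal N_{n+9}$. There are therefore at most $2(|\mathcal N_n|-|\mathcal N_{n+9}|)$ active cells at scale $\ell$, and at most $18q$ over all scales.

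Fix a cell $S$ of weight $w_S$ and a step $i\le j$, and put $x=\ell^2/T_i$. If $A\in S$ and $W\ge\ell$, then $\mu_I$ is at least $0.49\ell$ from the net point of $S$. By Lemma 3 this event has probability at most $300/x$, a bound which is trivial for $x<9$.

By induction some $a\in S$ has $h_a\le B/w_S$. The Lipschitz property then gives $2h_a\le4B/w_S+x/1250$ for all $a\in S$. Using also Eq. (4),

$$x\Pr(A\in S,\,W\ge\ell)\le\min\{w_Sx,\ 300,\ xe^{4B/w_S-x/20}\}.\tag{7}$$

The factors $T_i/T_{i+1}-1$ sum to at most 3 while $x$ stays in one dyadic interval. In Eq. (7), the intervals below $1/w_S$ and above $160B/w_S$ contribute $O(1)$ in total, and $O(\log B)$ intervals lie between. So each active cell adds $O(\log B)$ to Eq. (6). This gives $\tilde F_{j+1}=O(q\log B)\le B/2$ for large $C_0$. ∎

*Proof of Theorem 1.* With $T=1$ we have $r\le1/10$ and $\Delta^2\ge L$. For each centre $k$, some group has $\Pr(A\in G\mid I=k)\ge1/q$. By Lemma 3, $\mu_k$ then lies in the ball $\mathcal B_G$ of radius $8\sqrt q$ about $\bar c_G$. Every mean has a centre within $\sqrt{2H}$, so every one of these disjoint balls is occupied.

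Let $y\in\mathcal B_G$. A cluster $a\notin G$ is at distance $d\ge\Delta/2$ from $y$. By Eq. (4) its mass under $P_y$ is at most

$$\frac{w_ae^{2H-d^2/4}}{we^{-33q}}\le w_ae^{-d^2/8}.$$

By Eq. (5), its tilted second moment about $\bar c_G$ is at most $9d^2$ in any direction. For $a\in G$ the same moment is below $1/20$. Hence $\mathrm{Cov}(P_y)\preceq\frac12\mathrm{Id}$ throughout $\mathcal B_G$, and $M$ has only one fixed point $y_G$ there.

Given $A=a$, Eq. (4) bounds the probability of each foreign centre by $e^{-d^2/8}/K$, which proves the bound on misassignment. Finally,

$$\Pr(\mu_I=y_G)\,(y_G-\bar c_G)=\mathbb E\big[(X-\bar c_G)(1_{\mu_I=y_G}-1_{A\in G})\big].$$

Cauchy–Schwarz within each cluster bounds every directional component of the right side by $\max_{d\ge\Delta/2}2de^{-d^2/16}=\Delta e^{-\Delta^2/64}$. The probability on the left is at least $w/2$, and the stated accuracy follows. ∎

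## IV. Phase transitions at a single split

### A. Fixed points

Take $P=(1-\alpha)\delta_0+\alpha\delta_1$ with $0<\alpha<1/2$, and assume throughout this section that $K\ge\max(100,2/\alpha)$. Then

$$\operatorname{logit}M(y)=\varphi+\frac{y-1/2}T,\qquad\varphi=\log\frac{\alpha f(0)}{(1-\alpha)f(1)},\qquad M'=\frac{M(1-M)}T.$$

Define $\theta(y)=\operatorname{logit}y-(y-\frac12)/T$ and

$$e^{V(y)}=e^{-\alpha\theta(y)}\frac{e^{-y^2/2T}}{1-y}=e^{(1-\alpha)\theta(y)}\frac{e^{-(1-y)^2/2T}}y,\qquad\beta(y)=(y-\alpha)e^{V(y)}.\tag{8}$$

A configuration is fixed exactly when $\theta(\mu_k)=\varphi$ for all $k$. By Eq. (8) this is equivalent to

$$\theta(\mu_1)=\dots=\theta(\mu_K),\qquad\sum_k\beta(\mu_k)=0.\tag{9}$$

We have $V'=(y-\alpha)\theta'$ and $\beta'=e^V(1+(y-\alpha)^2\theta')$. If $\theta(y)=\theta(y')$, integration by parts gives

$$V(y')-V(y)=\int_y^{y'}(\theta(y)-\theta(x))\,dx.\tag{10}$$

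Let $T\le\alpha(1-\alpha)$, and define $m\le\alpha$ by $m(1-m)=T$. The function $\theta$ increases on the *low* branch $(0,m]$ and on the *high* branch $[1-m,1)$, as does $\beta$. It decreases on the *middle* branch between them, and $\theta(1-y)=-\theta(y)$.

For $m\le y<1-m$, let $y^+$ be the high point with the same value of $\theta$. By Eq. (10),

$$J(y,T):=V(y^+)-V(y)=\max_{y\le x\le1}\Big\{\frac{(x-y)^2}{2T}-x\log\frac xy-(1-x)\log\frac{1-x}{1-y}\Big\},$$

with the maximum at $x=y^+$. For $m\le y\le\alpha$, a fixed point with $n$ centres at $y^+$ and the others at $y$ requires

$$\frac n{K-n}=\Omega(y,T):=\frac{\alpha-y}{y^+-\alpha}\,e^{-J(y,T)}.$$

The marginally stable case $y=m$ defines the allocation law:

$$\frac{\varepsilon(T)}{1-\varepsilon(T)}=\Omega(m,T),\qquad\bar\varepsilon(T)=\max_{T'\ge T}\varepsilon(T'),\qquad\varepsilon_*(\alpha)=\max_T\varepsilon(T).\tag{11}$$

We set $\varepsilon=0$ for $T>\alpha(1-\alpha)$.

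Taking $x=1$ in the maximum gives

$$e^{J(m,T)}\ge me^{(1-m)/2m},\quad\text{which is at least }7/m\text{ if }m\le1/16.\tag{12}$$

In particular $\varepsilon(T)\to0$ as $T\to0$. In the other direction, Eq. (8) gives $e^{-J(m,T)}\ge(m^+/m)e^{-(1-m)/2m}$. So $\Omega(m,T)$ lies between $1$ and $1/(1-2\alpha)$ times $(\alpha/m-1)e^{-(1-m)/2m}$. This expression is largest at $1/m=1/\alpha+2$, and therefore

$$\frac{2\alpha}{\sqrt e}\,e^{-1/(2\alpha)}\le\frac{\varepsilon_*}{1-\varepsilon_*}\le\frac1{1-2\alpha}\,\frac{2\alpha}{\sqrt e}\,e^{-1/(2\alpha)}.\tag{13}$$

We need one more inequality. If $y_1<m<y_0\le1-m$ and $\theta(y_1)=\theta(y_0)$, then

$$y_0-m<\frac3{2m}(m-y_1).\tag{14}$$

To see this, put $t_1=m-y_1$ and $t_0=y_0-m\le\lambda:=1-2m$. The claim is immediate if $t_1\ge2m/3$ or $t_1\ge\lambda$. Otherwise integrate $T\theta'=(m-y)(1-m-y)/(y(1-y))$ on both sides of $m$. Using $y(1-y)\ge5m/18$ on the left and $y(1-y)\le1/4$ on the right gives $\frac23\lambda t_0^2\le3\lambda t_1^2/m$. Eq. (14) follows because $m<1/2$.

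Let $z_0$ be the state with all centres at $\alpha$. For $n\ge1$, let $z_n(T)$ denote a fixed point with $n$ high and $K-n$ low centres. Call $(n,T)$ *critical* if $T\le\alpha(1-\alpha)$ and $n=K\varepsilon(T)=K\bar\varepsilon(T)$.

**Lemma 5.** *Let $T\le\alpha(1-\alpha)$.*

*(a) If $1\le n\le K\bar\varepsilon(T)+1$ and $z_n(T)$ exists, then it is unique and $n\ge K\varepsilon(T)$. Its low point equals $m$ exactly when $n=K\varepsilon(T)$. Its high point exceeds $1-m$.*

*(b) Let $(n,T)$ be critical. A fixed point with $K-n-1$, $1$ and $n$ centres at $y_1\le y_2\le y_3$ respectively is $z_0$, $z_n(T)$ or $z_{n+1}(T)$. For $n=0$ the point $y_3$ is omitted.*

*Proof.* (a) As the common value of $\theta$ rises from $\theta(1-m)$ to $\theta(m)$, the ratio $-\beta(\text{low})/\beta(\text{high})$ decreases strictly, from some $\Omega_+$ to $\Omega(m,T)$. By Eq. (9) it remains to show $n/(K-n)<\Omega_+$.

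Put $t=m^+-(1-m)$. Symmetry and Eq. (14) give

$$\Omega_+=\frac{\alpha-m+t}{1-m-\alpha}\,e^{J(m,T)},\qquad t>\frac{2m\lambda}3.$$

Also $\varepsilon(T)\le(\alpha-m)/\lambda<1/2$. This bound decreases with $m$, so it holds for $\bar\varepsilon(T)$ too. If $m\ge1/16$, then

$$\frac{\Omega_+}{1+\Omega_+}-\bar\varepsilon\ge\frac{\alpha-m+t}{\lambda+t}-\frac{\alpha-m}\lambda\ge\frac t{2(\lambda+t)}>\frac m4>\frac1K.$$

If $m<1/16$, Eq. (12) gives $\Omega_+\ge te^J>4>n/(K-n)$.

(b) A fixed point other than $z_0$ has $y_1<\alpha$. If $y_1=m$, Eq. (9) forces $z_n(T)$.

Suppose $y_1>m$. Then at least $n$ centres are at $y_1^+$ and the rest are at $y_1$, so $\Omega(y_1,T)\ge n/(K-n)$. Raise the temperature to $T'=y_1(1-y_1)$ with $y_1$ fixed. This lowers both $y_1^+$ and $J$, so it raises $\Omega$ strictly. Hence $K\varepsilon(T')>n$, contradicting criticality.

Suppose $y_1<m$. If $y_2$ is high, the state is $z_{n+1}(T)$. We assume that it is not and seek a contradiction. Put $E=e^{V(y_1)}>e^{V(m)}$. Then

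$$\beta(m)-\beta(y_1)\ge(m-y_1)E.$$

If $y_2$ is the middle root, then $\beta(y_2)-\beta(m)\le(y_2-m)E$. For $y_2\le\alpha$ this uses $V(y_2)\ge V(m)$. For $y_2>\alpha$ it uses $V(y_2)\le V(y_1)$, from Eq. (10). With Eq. (14) we obtain

$$\beta(y_2)-\beta(m)<\frac3{2m}\big(\beta(m)-\beta(y_1)\big),$$

which is also true if $y_2=y_1$.

Next, $\beta(y_3)\le\beta(m^+)$. Indeed $\beta$ increases on the high branch, and $\beta(y)\le\beta(y^+)$ on the middle branch. Subtracting the identity $(K-n)\beta(m)+n\beta(m^+)=0$ now shows that $\sum_k\beta(\mu_k)<0$, provided $K-n-1\ge3/(2m)$.

For $n=0$ this condition follows from $m=\alpha$. For $n\ge1$ it follows from $n<K/2$ and $Km\ge6$. The last inequality is clear if $m\ge1/16$, and otherwise $1\le K\varepsilon(T)\le Km/7$ by Eq. (12). So Eq. (9) is contradicted. ∎

### B. Departure of the centres one at a time

Call the kicks $\gamma$-*separated* if $|\zeta^j_k-\zeta^j_l|\ge\gamma$ for $k\ne l$. An example is independent uniform kicks, redrawn when two nearly coincide.

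To treat a split inside a larger dataset, consider a sequence of annealed EM runs on the line, each an annealing path, with a fixed total number of centres. We follow $K$ of the centres, at temperatures in $[t_*/2,1]$, where $0<t_*<\alpha(1-\alpha)$. We assume the following, uniformly over the EM iterations at these temperatures.

* **(H1)** The followed centres stay in $[-1,2]$. The temperature steps and the kicks tend to zero, and the kicks are $\gamma$-separated for a fixed $\gamma>0$.
* **(H2)** Two parts of the data, with fixed masses in the ratio $1-\alpha:\alpha$, have supports shrinking to $0$ and $1$. On these parts, the contribution of the other centres to $f$ tends to zero. On the remaining data, $(1+|x|)\,\|y\mapsto\omega_y(x)\|_{C^2[-1,2]}\to0$.

Then $M$ differs by $o(1)$ in $C^2[-1,2]$ from the two-point map built on the followed centres. A state has *type $n$* if $n$ of them coincide at a high point and the other $K-n$ coincide at a smaller point.

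**Proposition 6.** *Consider the steps from the first temperature at most $1$ to the first at most $t_*$. Far enough along the sequence, every state $\mu^j$ in this range has a type, which starts at $0$ and changes only by increments of one. At temperatures tending to $T$, every limit of these states is some $z_n(T)$ with*

$$K\bar\varepsilon(T)\le n\le K\bar\varepsilon(T)+1.\tag{15}$$

*In the limit, the type changes from $n$ to $n+1$ only at critical pairs $(n,T)$.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence, so we extract subsequences freely. Write $K'=K-n\ge49$. At a fixed point on the line, Eq. (2) reads

$$T\nabla^2F[v,v]=\sum_kN_k\big(1-M'(\mu_k)\big)v_k^2+\frac1T\,\mathbb E\Big(\sum_kp_k(X)(X-\mu_k)v_k\Big)^2.\tag{16}$$

Let $z=z_n(T)$ satisfy Eq. (15). By Lemma 5, $M'<1$ at its high point. The same holds at its other point unless the pair is critical. In the critical case, $M'(m)=1$ and $M''(m)=\chi:=(1-2m)/T>0$.

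*Step 1: stable states converging to $z$ eventually have type $n$.* Where $M'<1$, the map $M$ has locally only one fixed point, so those centres coincide.

In the critical case, convexity allows the low group at most two values. Suppose it has two, with gap $g\to0$. Then $M'=1\pm\chi g/2+o(g)$ at the upper and lower value. If two centres share the upper value, $v=(1,-1)$ on them makes Eq. (16) negative.

If only one is there, take $v=1$ on it and $v=-1/(K'-1)$ on the rest of the group. The weights $N_k$ of the group have a common limit $N>0$. The first term of Eq. (16) is then $-\frac12N\chi g\,(1-1/(K'-1))+o(g)$, and the second is $O(g^2)$. This again contradicts stability.

*Step 2: if states of type $n$ converge to $z$, then the next states converge to $z$, or the pair is critical and they converge to $z_{n+1}(T)$.* At a non-critical pair the two-point Hessian is positive definite. The two-point map is then a contraction near $z$ in the weighted norm. Arbitrarily small balls about $z$ eventually trap the true iteration, which proves the claim.

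Now let the pair be critical, and suppose that the next states stay outside a small ball $U$ about $z$. The time at which the EM orbit first leaves $U$ tends to infinity. Shift that time to $0$ and pass to the limit. We obtain an orbit $(\nu^t)_{t\in\mathbb Z}$ of the two-point map with $\nu^0\ne z$ and $\nu^t\in\bar U$ for $t<0$. Its $n$ high centres coincide, because their spread starts at $o(1)$ and contracts in $U$.

We claim that all its low centres, except possibly the largest, coincide too. The map $M$ is increasing, so EM preserves order. Label the kicked low group $\mu_1<\dots<\mu_{K'}$ and put

$$\xi=\mu_{K'}-\mu_1,\qquad\rho=\frac{\mu_{K'-1}-\mu_1}{\mu_{K'}-\mu_{K'-1}}.$$

Initially $\rho\le2/\gamma$. In terms of divided differences, an iteration in $U$ multiplies $\rho$ by

$$1-\xi\,\frac{M[\mu_1,\mu_{K'-1},\mu_{K'}]}{M[\mu_{K'-1},\mu_{K'}]}\le e^{-c\xi},\qquad c>0.$$

Let $\xi_t$ be the spread along $\nu$. If $\sum_{t<0}\xi_t=\infty$, the value of $\rho$ at the exit time tends to zero by Fatou's lemma, and the claim follows.

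Suppose instead that the sum is finite. Eq. (16) at $z$ is positive definite on displacements that move each group rigidly. So the two-point map contracts such configurations near $z$, by a factor $\kappa<1$. Let $e_t$ be the distance from $z$ of $\nu^t$ with its low group collapsed onto $\nu_1^t$. Since $M'(m)=1$ at $z$, for $t<0$ and some constant $C'$,

$$e_{t+1}\le\kappa e_t+C'\xi_t,\qquad\xi_{t+1}\le\xi_t\big(1+C'(e_t+\xi_t)\big).$$

The first inequality makes the bounded sequence $e_t$ summable over $t<0$. The second then bounds $\xi_0$ by a constant times $\xi_t$ for all $t<0$, so $\xi_0=0$. The claim thus holds at time $0$ in both cases, and at all times because $M$ is injective.

Lemma 5(b) now applies to the limit points of $\nu$. The free energy decreases strictly away from fixed points, so backward limit points are fixed. They equal $z$ if $U$ is small. The forward limit exists by Lemma 1 and has lower free energy, so it is not $z$. For $n\ge1$ it is not $z_0$ either, because $M'>1$ near $z_0$ would expand the non-zero diameter of $\nu^t$.

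The forward limit is therefore $z_{n+1}(T)$. The pair $(n+1,T)$ satisfies Eq. (15) and is not critical, so small balls about this state trap the true iteration. This proves Step 2.

*Step 3: induction on the type.* Near temperature $1$ we have $M'\le1/4+o(1)$, so the state has type $0$. A run that starts below $1$ has type $0$ by definition.

Suppose that type $n$ is entered at a limiting temperature where Eq. (15) holds, and persists down to a limiting temperature $T$. At each temperature $T'$ in between, the states converge to a two-point fixed point. Stability gives $M'\le1$ at the larger group, so this fixed point is $z_n(T')$, and $K\varepsilon(T')\le n$. Hence Eq. (15) holds down to $T$. If the type is lost there, Steps 1 and 2 show that $(n,T)$ is critical and that the next state has type $n+1$. ∎

A split is thus a train of about $K\varepsilon_*$ discontinuous jumps. Before each jump the remaining group returns to $\Gamma_k/T=1$. The train ends at the maximum of $\varepsilon$, and no centre crosses afterwards.

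## V. Multi-scale hierarchies

Fix a finite binary tree with positive leaf weights summing to one. Let each leaf carry a bounded distribution on the line. For a node $v$, let $S_v$ be the smallest closed interval containing its data and $\ell_v$ its length, which is positive for internal nodes. The data are $\delta$-*hierarchical* if $\ell_u\le\delta\ell_v$ whenever $u$ is a child of $v$.

Let $\alpha_v$ be the share of the weight of $v$ held by its lighter child. Set $\Pi_{\rm root}=1$. When $\alpha_v<1/2$, give the lighter child of $v$ the value $\Pi_v\,\varepsilon_*(\alpha_v)$ and the heavier child $\Pi_v(1-\varepsilon_*(\alpha_v))$. Call an internal node *regular* if it and all its ancestors satisfy

$$\alpha_v<1/2,\qquad K\Pi_v\ge\mathrm{depth}(v)+\max(100,2/\alpha_v).$$

**Theorem 2.** *Fix the weighted tree, $K$ and $\gamma>0$. There are $t_*,\delta>0$ such that the following holds almost surely for annealed EM on any $\delta$-hierarchical data, with $T_{j+1}\ge(1-\delta)T_j$, $\eta_j\le\delta$ and $\gamma$-separated kicks. Starting from $K_{\rm root}=K$, every regular node $v$ divides its $K_v$ centres between its children as follows.*

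*(a) For $t_*\le T_j/\ell_v^2\le1$, these centres occupy at most two points, one on each side of the midpoint of $S_v$. They cross to the lighter side one at a time.*

*(b) For all $T_j\le t_*\ell_v^2$, each child $u$ keeps a fixed set of $K_u\ge1$ centres within $\ell_v/10$ of $S_u$. For the lighter child,*

$$K_v\,\varepsilon_*(\alpha_v)\le K_u\le K_v\,\varepsilon_*(\alpha_v)+1.$$

*In particular $|K_u-K\Pi_u|\le\mathrm{depth}(u)$ for both children.*

*Proof.* Let $w$ be the smallest leaf weight. Choose $t_*$ so small that $m(t_*)<1/25$, that $(K/w)e^{-1/(4t_*)}\le1/20$, and that $\bar\varepsilon(t_*)=\varepsilon_*$ at every regular node. It suffices to prove the conclusions eventually along any sequence of runs with $\delta\to0$ that are annealing paths. We proceed from the root downwards.

Rescale $S_v$ to $[0,1]$ with the lighter child at $1$, and suppose that (H1) and (H2) hold for its $K_v$ centres. They clearly do at the root. Regularity gives $K_v\ge\max(100,2/\alpha_v)$. Proposition 6 then proves (a), and proves (b) at the first temperature at most $t_*\ell_v^2$.

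We show that (b) persists through every later iteration, assuming this is known for the ancestors of $v$. Let $y$ be within $\ell_v/10$ of $S_u$. A data point $x\notin S_u$ branches off from $u$ at a node $v'$, which is $v$ or an ancestor. It is at least $0.8\ell_{v'}$ from $y$ and has a centre within $0.2\ell_{v'}$. Hence

$$\omega_y(x)\le Ke^{-0.3\ell_{v'}^2/T}.\tag{17}$$

On $S_u$ we have $\omega_y\ge e^{-0.02\ell_v^2/T}$. For $T\le t_*\ell_v^2$ it follows that

$$\mathrm{dist}(M(y),S_u)\le\frac Kw\,\ell_v\,e^{-\ell_v^2/4T}\le\frac{\ell_v}{20}.\tag{18}$$

The kicks are smaller than $\ell_v/20$, so the centres remain trapped.

Finally let $u$ be internal. For $T\le2\ell_u^2$, the middle term of Eq. (18) is $o(\ell_u)$, which gives (H1) at $u$. Foreign centres are at least $0.8\ell_u/\delta$ from $S_u$. Foreign data obey Eq. (17), and differentiating in $y$ only adds factors polynomial in $\ell_{v'}/\ell_u$. This gives (H2) at $u$ and completes the induction. ∎

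Let $K^*(q,w)$ be the least integer such that annealed EM with any $K\ge K^*$ almost surely gives $q$ distinct point masses distinct nearest centres at all low enough temperatures. This is required for all positions, all weights at least $w$, and all schedules and kicks allowed in Section II.

**Corollary 3.**

*(i) Let $q\ge100$ and $K\le(q/3)e^{q/4}$. Take $q$ leaves of equal weight, with one child of the root consisting of two leaves. Under the conditions of Theorem 2, assignment to the nearest centre does not recover the $q$ clusters at any temperature.*

*(ii) For $q\ge3$ and $w\le\min(1/q,1/20)$,*

$$\frac1{4w}\le\log K^*(q,w)\le\frac{Cq\log(2q)}w.$$

*(iii) If no split is exactly balanced and all leaf weights are at least $w$, then $K\ge w^{-C}e^{1/(4w)}$ gives every leaf its own centres under the conditions of Theorem 2. Here $C$ is absolute, so the constant $1/4$ is sharp for this class.*

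*Proof.* (i) The case $K<q$ is trivial. Otherwise the root is regular with $\alpha=2/q$, and Eq. (13) gives

$$K\varepsilon_*\le\frac{4K\,e^{-q/4}}{(q-4)\sqrt e}<1.$$

So the pair of leaves receives one centre. By Theorem 2, all its points share their nearest centre at every $T_j\le\ell_{\rm root}^2$. At higher temperatures $M'\le1/4$ and all centres coincide.

(ii) The upper bound is Theorem 1 with $r=\tau=0$. For the lower bound, use the same tree with weight $w$ on each leaf of the pair, and take $K=\lceil e^{1/(4w)}\rceil$. The root is regular and $K\varepsilon_*(2w)<1$.

(iii) Eq. (13) and $\varepsilon_*<1/2$ give $\varepsilon_*\ge\alpha^2e^{-1/(2\alpha)}$ and $1-\varepsilon_*\ge(1-\alpha)^{C'}$ for an absolute $C'\ge2$. An internal node $v$ has weight at least $2w$. Along the path to $v$, the numbers $1/\alpha$ at the light edges exceed 2, so their sum is at most their product, which is at most $1/(2w)$. Thus $\Pi_v\ge w^{C'}e^{-1/(4w)}$, and every internal node is regular when $C$ is large. ∎

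## VI. Conclusions

The multi-scale description proposed in [4] is correct at sufficiently separated levels once $K$ passes a threshold that depends only on the number and weights of the clusters. The threshold is exponential in the worst case, because slow cooling stops feeding a light branch long before that branch has its share of the centres. For $q=100$ equal clusters, Corollary 3(i) covers every $K$ up to $2\times10^{12}$, whereas $O(q\log q)$ random data points would already meet every cluster.

For fixed $q\ge3$ we have determined that $\log K^*$ is of order $1/w$. For equal weights and arbitrary geometry, a gap remains between $q/4$ and $O(q^2\log q)$. Theorem 1 gives no bound on the running time, and Theorem 2 gives no explicit value of $\delta$. The allocation law does not cover exactly balanced splits, fast cooling, or variants that update the weights and duplicate centres during the run.

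## Appendix: proof of Lemma 1

For bounded data, $F$ and $\Phi$ are analytic, orbits are bounded, and the $N_k$ are bounded below along an orbit. We have $\nabla_kF=N_k(\mu_k-\Phi_k)/T$, and Eq. (1) gives

$$F(\mu)-F(\Phi\mu)\ge\sum_k\frac{N_k|\Phi_k-\mu_k|^2}{2T}.$$

So each decrease of $F$ is at least a constant times the gradient norm times the step length, and vanishes only with the step. Bounded sequences with this property converge when $F$ is analytic [14].

For stability we adapt the argument of [15]. Let $\Psi$ be an analytic self-map of a Euclidean space whose Jacobian is invertible somewhere. Near a fixed point with an eigenvalue of modulus above 1, a cone of differences about the expanding subspace is invariant and expanded. The points whose orbits stay in a small ball therefore meet each translate of that subspace at most once, and form a null set. Countably many such balls cover these fixed points, and $\Psi$ pulls null sets back to null sets. So almost no orbit converges to such a point.

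It remains to put EM in this form. Take $T=1$ and $\mathbb EX=0$. Let the data span a space $\mathcal V$ of dimension $d$, with covariance $\Sigma$. The cases $d=0$ and $K=1$ are trivial.

Suppose $K>d$. On $\mathcal V^K$ write $\mu_k=c+u_k$ with $\sum_ku_k=0$, and let $\pi_k\propto e^{-c\cdot u_k-|u_k|^2/2}$. As a function of $(u,\pi)$,

$$\Phi_k=\Sigma\Big(u_k-\sum_l\pi_lu_l\Big)+O(|u|^2).$$

At $c=0$ this gives

$$\partial_c\Phi_k=\Sigma\,\mathrm{Cov}_\pi(u)+O(|u|^3),\qquad\partial_u\Phi_k[v]=\Sigma v_k+O(|u||v|).$$

The Jacobian is thus invertible at a small multiple of any $u$ spanning $\mathcal V$. We take $\Psi=\Phi|_{\mathcal V^K}$. The first iteration maps into $\mathcal V^K$ and is a submersion almost everywhere.

Suppose $K\le d$. Write $\Phi=\mathsf M\circ\mathsf E$, where $\mathsf E(\mu)$ lists the affine functions $\log(p_k/p_K)$ on $\mathcal V$, and take $\Psi=\mathsf E\circ\mathsf M$. At corresponding fixed points, $\Psi$ and $\Phi$ have the same non-zero eigenvalues.

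The map from the affine functions to $(N_k,N_k\Phi_k)_{k<K}$ is the gradient of a function with positive definite Hessian, so it is a local diffeomorphism. Hence at some point $\Phi_1,\dots,\Phi_{K-1}$ are linearly independent. Near it, the differences $\Phi_k-\Phi_K$ span a space containing every $\Phi_k$, since $\sum_kN_k\Phi_k=0$. Together with the numbers $|\Phi_k|^2-|\Phi_K|^2$, they determine first $\Phi$ and then $N$ smoothly. These differences are the coefficients of $\mathsf E(\Phi)$, so $\Psi$ has an invertible Jacobian there. In particular $\mathsf E$ is a submersion almost everywhere.

In both cases the starting points leading to unstable limits form a null set, which kicks with a density avoid almost surely. ∎
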